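# Planar Diffusion Limited Aggregation in Arbitrarily Weak Hierarchical Disorder: Zero Density and Dimension Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion limited aggregation on the square lattice. Particles arrive by simple random walk, and a site joins the cluster once it holds $b$ of them. The sticking efficiency is modulated by a quenched multiplicative cascade of amplitude $\varepsilon(k+1)^{-a}$ at length $2^k$. We prove two results for every $b$ and all sufficiently small $\varepsilon>0$. For $1/2<a<1$, where the medium is translation invariant in law and has variance $O(\varepsilon^2)$, the infinite cluster almost surely has density zero. For $a=0$, its lower and upper mass dimensions lie between $3/2-7\varepsilon$ and $2-\varepsilon^p$. Here $p\in(1,2)$ is arbitrary and the allowed range of $\varepsilon$ depends on $p$. In both cases the radius of the $n$-particle cluster grows faster than $\sqrt n$. The homogeneous case $\varepsilon=0$ is not covered.

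## I. Introduction

In diffusion limited aggregation (DLA) [1], random walkers come in from infinity one at a time and stop when they touch a growing cluster. Exposed parts of the cluster intercept the walkers and starve the parts behind them. This screening is believed to make the planar cluster a fractal, of dimension close to $1.7$.

Very little of this picture has been proved. Kesten [2] showed that a cluster of $n$ particles has radius $O(n^{2/3})$, so it cannot be too thin. In the other direction, Eberz-Wagner [3] showed that it has infinitely many holes. Dembo and Junge [4] recently proved that its perimeter is of order $n$ and that it misses a positive fraction of the sites. It is not known whether the density vanishes, or even whether the radius grows faster than $\sqrt n$ [4,5].

Screening is much better understood on a Cayley tree. In the directed model of Bradley and Strenski [6], the density of a saturated tree of height $l$ is roughly $2^{-\sqrt{2l}}$ [7,8,9]. Majumdar [10] softened the screening by letting each site hold $b$ particles, and found the density $2^{-\sqrt{2l/b}}$ by a traveling front argument. He proposed undirected walks, stochastic screening and quenched disorder as the next problems. Vanishing density is also known on cylinders over large, rapidly mixing graphs [11]. These results depend on special features of the underlying graph that the plane does not have.

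In this paper we move the tree from the substrate to the disorder. The particles perform ordinary undirected walks on $\mathbb Z^2$. Each node of the tree of dyadic squares carries a random sign, which slightly changes the sticking efficiency inside that square. Such a medium is a multiplicative cascade [12], and related growth models in cascade media have been simulated by Meakin [13]. We prove that a weak cascade with the same amplitude on all scales forces the dimension below two. Zero density persists when the amplitudes decrease slowly, in a range where the medium is a stationary field of arbitrarily small variance. To our knowledge these are the first results of either kind for aggregation driven by the harmonic measure of simple random walk on $\mathbb Z^2$. The proof needs disorder on arbitrarily large scales, and it does not apply to independent site disorder or to the homogeneous model.

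The idea is as follows. Suppose we know an upper bound on the mean flux that a small unexplored square will ever absorb. A large square can attain the sum of these bounds only if nearly all its small squares attain theirs. In that case the absorbed flux follows the local strength of the medium. But the future flux obeys exact conservation laws, determined by the present cluster, and the present cluster knows nothing about the medium ahead of it. The two requirements conflict, so some of the available capacity must go unused. This loss recurs on every scale.

Several ingredients come from earlier work. The conservation laws are lattice versions of Richardson's harmonic moments [14], and the time-integrated potential is a standard tool for Hele-Shaw flow [15]. Harmonic test functions were used for internal DLA in [16] and for DLA in [4]. The Appendix adapts Bourgain's alternative between porosity and shielding [17]. An induction over scales whose gain beats the $\varepsilon^2$ effect of the medium appears, for first passage percolation, in the work of Ding and Goswami [18].

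Section II defines the model and states the results. Section III gives the conservation laws, and Section IV turns them into a recursion for the density. Section V derives the almost sure statements. Section VI lists open problems. The screening estimates are proved in the Appendix.

## II. The $b$-DLA Model in a Random Medium

Let $\mathcal D_0$ be the partition of $\mathbb Z^2$ into single sites. We obtain $\mathcal D_{k+1}$ by grouping the squares of $\mathcal D_k$ into a grid of $2\times2$ blocks, in one of the four possible ways, chosen uniformly and independently for each $k$. The members of $\mathcal D_k$ are the *dyadic squares of level $k$*. Their law is translation invariant, and almost surely every finite set lies in one of them.

For a square $Q$, write $\ell_Q$ for its side, $|Q|=\ell_Q^2$ for its number of sites, and $tQ$ for the concentric square of side $t\ell_Q$. For a function $f$, put $f(Q)=\sum_{x\in Q}f(x)$.

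Give the dyadic squares independent uniform signs $\xi_Q=\pm1$. Let $Q_k(x)$ be the square of level $k$ that contains $x$. The medium is

$$
m(x)=\prod_{k\ge0}\bigl(1+\varepsilon_k\,\xi_{Q_k(x)}\bigr),\qquad \varepsilon_k=\varepsilon\,(k+1)^{-a},\qquad 0\le a<1. \tag{1}
$$

Only the ratios $m(x)/m(y)$ will matter. These are finite products, so the model makes sense for every $a$. For $a>1/2$ the product (1) itself converges. It then defines a stationary positive field with mean $1$ and variance $\prod_k(1+\varepsilon_k^2)-1=O(\varepsilon^2)$. This field is unbounded, and its covariance at distance $r$ is of order $\varepsilon^2(\ln r)^{1-2a}$.

Fix an integer $b\ge1$. The origin is *full* from the start, and any other site becomes full when it has received $b$ particles. Let $A_n$ be the set of full sites after $n$ particles, and let $\bar A_n$ consist of $A_n$ and its nearest neighbors. Let $H_n$ be the hitting distribution of $\bar A_n$ for simple random walk coming from infinity. It is supported on $\bar A_n\setminus A_n$. The position $X_{n+1}$ of the next particle has the law

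$$
P(X_{n+1}=x\mid X_1,\dots,X_n,\,m)=\frac{H_n(x)}{m(x)Z_n},\qquad Z_n=\sum_y\frac{H_n(y)}{m(y)}. \tag{2}
$$

Thus a walker that reaches the perimeter at $x$ is retained with probability proportional to $1/m(x)$, and is otherwise discarded. For $b=1$ this is the same as giving each site a geometrically distributed capacity with mean proportional to $m(x)$. For $b=1$ and $\varepsilon=0$ it is the model of Witten and Sander.

Let $A_\infty=\bigcup_nA_n$ and $M(r)=|A_\infty\cap[-r,r]^2|$. Expectations are over both the medium and the growth.

**Theorem 1.** *For every $p\in(1,2)$ there are $\varepsilon_*>0$ and $C<\infty$ such that, for all $0<\varepsilon\le\varepsilon_*$, $0\le a<1$, $b\ge1$ and $l\ge0$, the mean density satisfies*

$$
\rho_l:=\frac{E\,M(2^l)}{4^l}\le C\exp\Bigl(-\sum_{k=0}^{l}\varepsilon_k^{\,p}\Bigr). \tag{3}
$$

The point of the exponent $p<2$ is that the sum in (3) can diverge while the variance of the medium stays small.

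**Theorem 2.** *Let $b\ge1$.*

*(a) Let $1/2<a<1$ and $0<\kappa<1-a$. If $\varepsilon>0$ is small enough, depending on $a$ and $\kappa$, then almost surely*
$$M(r)\le r^2e^{-(\ln r)^\kappa}\quad\text{for all large }r.$$

*(b) Let $a=0$ and $1<p<2$. If $\varepsilon>0$ is small enough, depending on $p$, then almost surely*
$$r^{3/2-7\varepsilon}\le M(r)\le r^{2-\varepsilon^p}\quad\text{for all large }r.$$

*In both cases the radius $r_n$ of $A_n$ satisfies $r_n/\sqrt n\to\infty$ almost surely. In case (b), $r_n\ge(n/5b)^{1/(2-\varepsilon^p)}$ for all large $n$.*

## III. The Absorbed Charge and Its Conservation Laws

In Sections III and IV the partitions $\mathcal D_k$ are held fixed. We stop the growth after $N$ particles and work inside a dyadic square $Q_*$ that contains $[-N-2,N+2]^2$. We drop from (1) the factors above the level of $Q_*$, which does not change (2). The probability space is then finite. No estimate will depend on $N$ or $Q_*$.

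Let $\Delta f(x)=\frac14\sum_{y\sim x}f(y)-f(x)$. We use the following classical fact [19, Sec. 14; 20, Ch. 6]. For every finite nonempty $S\subset\mathbb Z^2$ there is a function $g_S\ge0$ that vanishes on $S$ and for which $\Delta g_S$ is the hitting distribution of $S$ from infinity, extended by zero outside $S$.

Define the future *charge* and *potential* at time $n\le N$ by

$$
q_n=\frac1b\sum_{n\le i<N}\frac{H_i}{Z_i},\qquad u_n=\frac1b\sum_{n\le i<N}\frac{g_{\bar A_i}}{Z_i}.
$$

The charge measures the flux of all arriving walkers, retained or not. For every history,

$$
u_n\ge0,\qquad u_n=0\ \text{ on }\bar A_n,\qquad \Delta u_n=q_n\ge0. \tag{4}
$$

No site receives more than $b$ particles, so (2) gives

$$
E\bigl[q_n(x)\mid X_1,\dots,X_n,m\bigr]=\frac{m(x)}b\,E\bigl[\#\{n<i\le N:X_i=x\}\mid X_1,\dots,X_n,m\bigr]\le m(x). \tag{5}
$$

The properties (4) survive conditional averaging. The rest of this section is deterministic and describes functions that have these properties.

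Let $B$ be a dyadic square, and let $A$ be a finite connected set that has a site outside $B$. Given $\theta>0$, call $U:\mathbb Z^2\to[0,\infty)$ *admissible* for $(A,B)$ if $U=0$ on $A$, the function $\nu=\Delta U$ is nonnegative, and

$$
\nu(Q)\le(\ell_B/\ell_Q)^\theta\,|Q| \tag{6}
$$

for every dyadic $Q\subset B$ that is either disjoint from $A$ or a single site.

Nothing is assumed about larger squares that meet $A$. The first lemma shows that screening controls these too, and that little charge lies very close to $A$.

**Lemma 3.** *There are absolute constants $\theta\in(0,\frac12]$ and $C$ such that every admissible $U$ has the following properties.*

*(i) $\nu(B)\le C|B|$.*

*(ii) Let $z\in A$ and $r\ge1$, and suppose that the disc of radius $4r$ about $z$ lies in $B$. Then $U(x)\le C\ell_B^\theta r^{2-\theta}$ for $|x-z|\le r$.*

*(iii) Let $Q_0$ be dyadic with $25Q_0\subset B$. The dyadic subsquares of $Q_0$ of side $h$ that meet $A$ have total $\nu$-mass at most $C(h/\ell_{Q_0})^\theta|B|$.*

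The proof is in the Appendix, and $\theta$ has this value from now on. The second lemma constructs an approximately conserved moment that is sensitive to a given square next to the cluster.

**Lemma 4.** *Fix an integer $J\ge3$. Let $D\subset\frac12B$ be a dyadic square of side $L$, where $\ell_B=2^9RL$ and $R\ge20J$. Suppose that $A$ has a site adjacent to $D$, and let $2/L\le s\le1/4$. Then there is a function $\Psi$ on $\mathbb Z^2$, vanishing at distance more than $2RL$ from the center of $D$, such that*

$$
\Psi\ge\tfrac12\ \text{ on }D,\qquad |\Psi|\le C\ln\frac1s,\qquad |\Psi(x)-\Psi(y)|\le\frac{C|x-y|}{s^2L}, \tag{7}
$$

*and such that every admissible $U$ satisfies*

$$
\Bigl|\sum_x\Psi(x)\,\Delta U(x)\Bigr|\le CRL^2\bigl(s^{1/2}+R^{2-J}\bigr). \tag{8}
$$

*The constant $C$ depends only on $J$.*

*Proof.* Use the complex coordinate $\zeta=(x-x_D)/L$, where $x_D$ is the center of $D$. The connected set $A$ joins $|\zeta|\le1$ to $|\zeta|\ge128R$. Hence, for each $t\in[0,1]$ and $1\le i\le J$, it has a site $\zeta_i=\zeta_i(t)$ with

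$$
\bigl|\,|\zeta_i|-(4J+4i+t)\bigr|\le1/L. \tag{9}
$$

We take the first such site in a fixed ordering. These $J$ points have modulus at most $R/2$, and their mutual distances are at least $3$.

Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Set

$$
\psi_t(\zeta)=\chi\Bigl(\frac\zeta R\Bigr)\,\prod_{i=1}^J\Bigl[1-\chi\Bigl(\frac{\zeta-\zeta_i}{s}\Bigr)\Bigr]\;\mathrm{Re}\prod_{i=1}^J\frac1{1-\zeta/\zeta_i},
\qquad \Psi=\int_0^1\psi_t\,dt .
$$

Let $\delta=\min_i|\zeta-\zeta_i|$. Then $\psi_t=0$ where $\delta\le s$. Elsewhere, Cauchy's estimates give

$$
|\nabla^j\psi_t|\le C\,\delta^{-j}\min(\delta^{-1},\delta^{-J}),\qquad 0\le j\le4. \tag{10}
$$

We first check (7). On $D$ the cutoffs equal $1$, and the last product differs from $1$ by at most $(1-1/4J)^{-J}-1\le1/3$. The Lipschitz bound follows from (10) with $j=1$. By (9) and (10),

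$$
|\psi_t(\zeta)|\le C\sum_{i=1}^J\Bigl(s+\bigl|\,|\zeta|-4J-4i-t\bigr|\Bigr)^{-1},
$$

and integration over $t$ gives the logarithmic bound.

It suffices to prove (8) for each $\psi_t$. Summation by parts gives $\sum\psi_t\Delta U=\sum U\Delta\psi_t$. The function $\Delta\psi_t$ is supported where $s/2\le\delta\le3R$. In that region, Taylor's formula and Lemma 3(ii), applied at the nearest pole, give

$$
\Delta\psi_t=\frac{\nabla^2\psi_t}{4L^2}+O\bigl(L^{-4}\delta^{-5}\bigr),\qquad U\le CRL^2\delta^{2-\theta}.
$$

Here $\nabla^2$ is the continuum Laplacian in $\zeta$. The term $\nabla^2\psi_t$ vanishes except in the zones $s\le\delta\le2s$ and $R\le|\zeta|\le2R$.

For $d\ge s/2$, at most $CL^2d^2$ sites have $\delta\le2d$. By (10), the inner zone therefore contributes at most $CRL^2s^{1-\theta}$, and the outer zone at most $CRL^2R^{2-J}$. Summing over dyadic ranges of $\delta$, the Taylor remainder contributes at most $CRs^{-1-\theta}\le CRL^2s^{1-\theta}$. Since $\theta\le1/2$, this proves (8). ∎

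## IV. A Recursion for the Density

Put $\bar A_{-1}=\{0\}$. Call a dyadic square *fresh at time $n$* if it is disjoint from $\bar A_{n-1}$. Such a square has absorbed no charge yet, so $q_n(Q)=q(Q)$, where $q=q_0$.

By (2), the probability of a given history $X_1,\dots,X_n$ depends only on the signs of squares that meet $\bar A_{n-1}$. This gives the following property.

> **(F)** Condition on the history up to time $n$ and on the values of any collection of signs. Then the remaining signs of fresh squares are independent and uniform.

Let $\mathcal G_{n,Q}$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and the signs of all squares not contained in $Q$. Let $m_Q$ be the product of the factors in (1) that belong to the strict ancestors of $Q$. Finally, put

$$
\lambda_k=2\exp\Bigl(-4\sum_{i=0}^k\varepsilon_i^{\,p}\Bigr).
$$

**Proposition 5.** *If $\varepsilon$ is small enough, depending only on $p$, then for every $n\le N$ and every dyadic $Q\subset Q_*$ of level $k$,*

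$$
E\bigl[q(Q)\mid\mathcal G_{n,Q}\bigr]\le\lambda_k\,m_Q\,|Q|\quad\text{on the event that $Q$ is fresh at time }n. \tag{11}
$$

*Proof.* In this proof, constants depend only on $p$. By (5) and (F), the left side of (11) is at most $m_Q|Q|$. This settles all levels with $k+1\le1/(8\varepsilon)$, because $\lambda_k\ge1$ for them.

Now let $k+1>1/(8\varepsilon)$, and assume (11) at all lower levels. Let $B$ have level $k$. Condition throughout on an atom of $\mathcal G_{n_0,B}$ on which $B$ is fresh at time $n_0$. Dividing $m$, $q_n$ and $u_n$ by the constant $m_B$, we may assume that $m_B=1$.

*Step 1: choice of scales.* Put

$$
\eta=\varepsilon_k,\qquad\gamma=\frac{p-1}4,\qquad J=3+\lceil2/\gamma\rceil,\qquad s=\eta^6.
$$

Choose powers of two $R$, $L$ and $h=2^j$ such that

$$
\eta^{-\gamma}\le R<2\eta^{-\gamma},\qquad 2^k=2^9RL,\qquad \tfrac12\eta^{15/\theta}<h/L\le\eta^{15/\theta}.
$$

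Then $k-j\le C\ln(1/\eta)$. We have $\eta\ge1/[8(k+1)^2]$, and $k$ is large, so $j\ge k/2$. Hence $\eta\le\varepsilon_i\le2\eta$ for $j\le i\le k$. For small $\varepsilon$ it follows that

$$
\text{any product of factors }1\pm\varepsilon_i\text{ with distinct }i\in(j,k]\text{ lies in }[\tfrac12,2]. \tag{12}
$$

Also $R\ge20J$ and $2/L\le s\le1/4$.

We call the dyadic subsquares of $B$ of level $j$ *cells*. Fix a dyadic square $D\subset\frac12B$ of side $L$.

*Step 2: the unused capacity.* Let $\sigma$ be the first time $n$ at which $\bar A_n$ meets $D$, or $N$ if this has not happened before time $N$. Then $\sigma\ge n_0$. Put $A=\bar A_{\sigma-1}$. This set is connected, is disjoint from $D$, and contains the origin, which lies outside $B$.

Let $\mathcal F$ record the history up to time $\sigma$ and the signs of the squares that meet $A$. By (F), $\xi_D$ is uniform given $\mathcal F$. Write $E^\pm$ for expectation given $\mathcal F$ and $\xi_D=\pm1$, and set

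$$
U^\pm=E^\pm u_\sigma,\qquad\nu^\pm=\Delta U^\pm=E^\pm q_\sigma .
$$

Let $Q\subset B$ be disjoint from $A$ and have level $i\le j$. The conditioning specifies no sign of a square contained in $Q$. The induction hypothesis therefore gives

$$
\nu^\pm(Q)\le\lambda_i\,|Q|\,E^\pm m_Q. \tag{13}
$$

For each cell $Q$ disjoint from $A$, define

$$
d^\pm(Q)=\lambda_j|Q|\,E^\pm m_Q-\nu^\pm(Q)\ge0 .
$$

Let $d^\pm$ be the sum of $d^\pm(Q)$ over these cells. We claim that

$$
\lambda_j|B|-E\,q(B)\ge\tfrac12E\,[d^++d^-]. \tag{14}
$$

Since $Em_Q=1$, the left side is the sum over all cells of $E[\lambda_j|Q|m_Q-q(Q)]$. For a given cell $Q$, the event $Q\cap A=\emptyset$ contributes

$$
\tfrac12E\bigl[d^+(Q)+d^-(Q);\ Q\cap A=\emptyset\bigr].
$$

Split the complementary event according to the first time $n<\sigma$ at which $\bar A_n$ meets $Q$. Each piece is determined by the history up to time $n$, and $Q$ is fresh at that time. By (11) at level $j$, each piece contributes a nonnegative amount. This proves (14).

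*Step 3: the functions $U^\pm/(2\lambda_j)$ are admissible for $(A,B)$.* In view of (4), only (6) needs checking. Assume that $5\varepsilon\le\theta\ln2$. There are three cases.

- If $Q$ is disjoint from $A$ and has level $i\le j$, then (13) gives
$$\nu^\pm(Q)\le\lambda_i(1+\varepsilon)^{k-i}|Q|\le\lambda_je^{5\varepsilon(k-i)}|Q|\le\lambda_j2^{\theta(k-i)}|Q|.$$
- If $Q$ is disjoint from $A$ and has level above $j$, we sum (13) over its cells. By (12), $\nu^\pm(Q)\le2\lambda_j|Q|$.
- For a single site $x\in B$, (5) gives
$$\nu^\pm(x)\le(1+\varepsilon)^{k+1}\le\tfrac12\lambda_je^{5\varepsilon(k+1)}\le\lambda_j2^{\theta k}.$$

*Step 4: the unknown sign forces a loss.* We show that on every atom of $\mathcal F$,

$$
d^++d^-\ge\frac{c\,\lambda_j\,\eta\,L^2}{\ln(1/\eta)}. \tag{15}
$$

If $\sigma=N$, then $\nu^\pm=0$. The cells of $D$ alone then give $d^\pm\ge\lambda_jL^2/2$.

If $\sigma<N$, then $A$ has a site adjacent to $D$, and we take $\Psi$ from Lemma 4. This function is determined by $A$, so it is the same for both values of $\xi_D$. For each cell $Q$, let $\Psi_Q$ be the value of $\Psi$ at one site of $Q$.

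Apply (8) to $U^+$ and to $U^-$, and subtract. We make two changes to the resulting sum.

- We replace $\Psi$ by $\Psi_Q$ on each cell. By (7) and Lemma 3(i), the error is at most $C\lambda_j|B|\,h/(s^2L)$.
- We discard the cells that meet $A$. The support of $\Psi$ is covered by at most $25$ dyadic squares $Q_0$ of side $RL$, each with $25Q_0\subset B$. By (7) and Lemma 3(iii), the error is at most $C\lambda_j|B|(h/L)^\theta\ln(1/s)$.

With the choices of Step 1, we obtain

$$
\sum_{Q\cap A=\emptyset}\Psi_Q\bigl[\nu^+(Q)-\nu^-(Q)\bigr]
\le C\lambda_jL^2\Bigl[Rs^{1/2}+R^{3-J}+\frac{R^2h}{s^2L}+R^2\Bigl(\frac hL\Bigr)^\theta\ln\frac1s\Bigr]
\le C\lambda_jL^2\eta^2. \tag{16}
$$

On the other hand, for each cell in this sum,

$$
\nu^+(Q)-\nu^-(Q)=\lambda_j|Q|\,\bigl(E^+m_Q-E^-m_Q\bigr)-d^+(Q)+d^-(Q).
$$

By (F), every unrevealed factor of $m_Q$ averages to $1$. Hence $E^+m_Q-E^-m_Q=0$ if $Q\not\subset D$. If $Q\subset D$, the difference is twice the amplitude at the level of $D$, multiplied by the factors recorded in $\mathcal F$. By (12), it is at least $\eta$.

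All cells of $D$ occur in the sum, and they have $\Psi_Q\ge1/2$. The left side of (16) is therefore at least

$$
\tfrac12\lambda_j\eta L^2-C\ln(1/\eta)\,(d^++d^-).
$$

For small $\eta$, comparison with (16) gives (15).

*Step 5: closing the recursion.* We have $|B|=2^{18}R^2L^2$ and $1+2\gamma=(1+p)/2$. So (14) and (15) give

$$
\frac{E\,q(B)}{|B|}\le\lambda_j\Bigl[1-\frac{c\,\eta^{(1+p)/2}}{\ln(1/\eta)}\Bigr].
$$

From Step 1,

$$
\lambda_k\ge\lambda_j\bigl[1-4(k-j)(2\eta)^p\bigr]\ge\lambda_j\bigl[1-C\eta^p\ln(1/\eta)\bigr].
$$

Since $(1+p)/2<p$ and $\eta\le\varepsilon$, we conclude that $E\,q(B)\le\lambda_k|B|$ when $\varepsilon$ is small. This is (11) at level $k$. ∎

*Proof of Theorem 1.* Let $Q$ be a dyadic square of level $k$ that does not contain the origin, and take $Q_*\supset Q$. Then $Q$ is fresh at time $0$. By (5) and (11),

$$
E\sum_{x\in A_N\cap Q}\frac{m(x)}{m_Q}\le E\,\frac{q(Q)}{m_Q}\le\lambda_k|Q|.
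$$

For $x\in Q$ we also have

$$
E\,\frac{m_Q}{m(x)}=\prod_{i\le k}(1-\varepsilon_i^2)^{-1}\le\exp\Bigl(2\sum_{i\le k}\varepsilon_i^{\,p}\Bigr).
$$

Apply the Cauchy–Schwarz inequality and let $N\to\infty$. This gives

$$
E\,|A_\infty\cap Q|\le\sqrt2\;4^k\exp\Bigl(-\sum_{i\le k}\varepsilon_i^{\,p}\Bigr). \tag{17}
$$

The box $[-2^l,2^l]^2$ is covered by nine squares of level $l$. The one that contains the origin splits into the origin itself and three squares of each level $k<l$. The right side of (17) grows by a factor at least $4e^{-\varepsilon}$ from one level to the next. Summing over these squares gives (3). ∎

## V. Almost Sure Density, Dimension and Radius

We now prove Theorem 2. By (3), Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
M(2^l)\le l^2\,4^l\exp\bigl[-\varepsilon^p(l+1)^{1-ap}\bigr]\quad\text{for all large }l .
$$

In case (a), choose $p\in(1,2)$ with $1-ap>\kappa$. In case (b), use $1/\ln2>1$. Since $M$ is increasing, both upper bounds follow.

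Every particle lies in $\bar A_n$, so $n\le5b|A_n|\le5b\,M(r_n)$. This gives the statements about $r_n$.

The lower bound in (b) follows Kesten's argument. We use his estimate [2] that the hitting distribution from infinity of a connected set of diameter at least $r$ gives mass at most $Cr^{-1/2}$ to each site.

Let $r=2^l$. The box $[-2r,2r]^2$ lies in a single square of level $2l$, except with probability $O(2^{-l})$. Almost surely this holds for all large $l$. On that box, $m$ then varies by a factor at most

$$
\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{2l}\le r^{6\varepsilon}.
$$

Fix such a medium, and let $T_r$ be the first time at which a site of sup-norm $r$ is full. Between $T_r$ and $T_{2r}$, each particle lands at any given site with conditional probability at most $\pi=Cr^{-1/2+6\varepsilon}$.

Every full site other than the origin has a neighbor that became full earlier. Tracing back from the site filled at time $T_{2r}$, we find a path of $r$ sites that received particles in order after time $T_r$. There are at most $16r\,4^r$ possible paths. Hence

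$$
P(T_{2r}-T_r\le t)\le16r\,4^r\binom tr\pi^r\le16r\Bigl(\frac{4et\pi}{r}\Bigr)^r .
$$

For $t=\lfloor r/(8e\pi)\rfloor$ this is summable over $l$. So, almost surely,

$$
M(2r)\ge\frac{T_{2r}}{5b}\ge\frac cb\,r^{3/2-6\varepsilon}\quad\text{for all large }l .
$$

Monotonicity of $M$ completes the proof. ∎

## VI. Conclusions

Compact growth would require the cluster to anticipate the medium ahead of it. We have turned this observation into a recursion on the tree of dyadic squares. For all sufficiently small $\varepsilon>0$, the recursion gives zero density in the stationary cascades with $1/2<a<1$, and dimension below two in the scale invariant cascade with $a=0$. The bound (3) does not depend on $b$, so softening the screening does not restore a positive density in these media. The following questions remain open.

*The homogeneous model:* Our proof uses an unpredictable perturbation of known size on each scale. Hastings and Halsey [8] expect branch competition to generate such noise by itself. Can that noise take over the role of the signs $\xi_Q$?

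*Short range disorder:* The right side of (3) does not tend to zero when the amplitudes are summable. Media with independent sites, or with correlations that decay as a power of the distance, need a further idea.

*Higher dimensions:* The Appendix uses the fact that a connected planar set screens on every scale. In three or more dimensions, a thin branch could reveal the sign of a cube while intercepting almost no walkers.

*The value of the dimension:* We have not shown that $\ln M(r)/\ln r$ converges. Simulations of the homogeneous model suggest that the codimension stays bounded away from zero as $\varepsilon\to0$.

## Appendix: Derivation of the Screening Estimates

We prove Lemma 3. Divide $U$ by $\ell_B^\theta$, so that (6) reads $\nu(Q)\le\ell_Q^{2-\theta}$. All constants below are uniform in $\theta\in(0,\frac12]$. We begin with three estimates for the nonnegative subharmonic function $U$.

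*Charge bounds potential.* Let $U(z)=0$ and $r\ge1$. Suppose that the disc of radius $t$ about $z$ has $\nu$-mass at most $\Lambda t^{2-\theta}$ for $1\le t\le4r$. Then

$$
U(x)\le C\Lambda r^{2-\theta}\qquad\text{for }|x-z|\le r. \tag{A1}
$$

To see this, let $V\ge U$ be the function that is harmonic in the disc of radius $4r$ and equal to $U$ outside it. Then $V(z)=\sum_yG(z,y)\nu(y)$, where $G$ is the Green function of the disc. We have $G(z,y)\le C\ln[16r/(1+|y-z|)]$ [20, Sec. 6.3]. Summing over dyadic annuli gives $V(z)\le C\Lambda r^{2-\theta}$. Harnack's inequality [20, Sec. 6.3] gives $V(x)\le CV(z)$ for $|x-z|\le r$.

*Potential bounds charge.* For every dyadic $Q$,

$$
\nu(Q)\le C\max_{3Q}U. \tag{A2}
$$

This follows by summing by parts against a nonnegative cutoff that equals $1$ on $Q$ and whose Laplacian is $O(\ell_Q^{-2})$ and supported in $3Q$.

*A dense cluster shields.* Let $Q'$ be a dyadic square that meets $A$, with $A\not\subset5Q'$. A walk started in $Q'$ has probability bounded below of closing a circuit around $Q'$ before it leaves $5Q'$. For large squares this follows from the invariance principle, and for the finitely many small sizes the probability is positive. Any such circuit meets the connected set $A$, where $U=0$. Optional stopping therefore gives

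$$
\max_{Q'}U\le c_0\max_{7Q'}U
$$

with an absolute constant $c_0<1$.

Let $K\ge128$ be a power of two. Divide a dyadic square $Q\subset B$ with $\ell_Q\ge K$ into $K^2$ equal squares, which we call its *children*. Call a child *central* if it lies in $\frac14Q$. One sixteenth of the children are central. If every child meets $A$, we can iterate the last inequality at least $K/32$ times inside $\frac12Q$. This gives

$$
\max_{3Q'}U\le e^{-cK}\max_{\frac12Q}U\qquad\text{for every central child }Q'. \tag{A3}
$$

*Proof of (i) and (ii).* We show by induction that

$$
\nu(Q)\le2\,\ell_Q^{2-\theta}\qquad\text{for every dyadic }Q\subset B\text{ whose side is a power of }K. \tag{A4}
$$

For single sites this is part of the hypothesis. Suppose that it holds for sides up to $\ell$, and let $\ell_Q=K\ell$. We claim that some child $Q'$ satisfies the better bound $\nu(Q')\le\ell^{2-\theta}$.

A child disjoint from $A$ satisfies it by hypothesis. So suppose that every child meets $A$. Each site of $\frac12Q$ is then within distance $2\ell$ of a site $z\in A$ in the same child. For $1\le t\le8\ell$, the disc of radius $t$ about $z$ lies in $Q$. It is covered by $CK^2$ dyadic subsquares of $Q$ whose side is the largest power of $K$ not exceeding $t$. By induction, its mass is at most $CK^2t^{2-\theta}$.

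By (A1), $U\le CK^2\ell^{2-\theta}$ on $\frac12Q$. By (A2) and (A3), a central child therefore has mass at most $CK^2e^{-cK}\ell^{2-\theta}$. We now fix $K$ so large that

$$
CK^2e^{-cK}\le1\qquad\text{and}\qquad cK>32\ln K .
$$

This proves the claim. It follows that

$$
\nu(Q)\le(2K^2-1)\,\ell^{2-\theta}\le2(K\ell)^{2-\theta},
$$

provided that $\theta$ satisfies

$$
K^\theta\Bigl(1-\frac1{2K^2}\Bigr)\le1. \tag{A5}
$$

This proves (A4). By the same covering argument, $\nu(B)\le C\ell_B^{2-\theta}$, and every disc of radius $t\ge1$ in $B$ has mass at most $Ct^{2-\theta}$. The first bound is (i). The second, together with (A1), gives (ii).

*Proof of (iii).* We may assume that $Q_0$ meets $A$. For a dyadic square $Q\subset Q_0$ that meets $A$, put

$$
S(Q)=\ell_Q^{\theta-2}\max_{3Q}U .
$$

Part (ii), with $r=3\ell_Q$, gives $S(Q)\le C$.

Every child $Q'$ of $Q$ that meets $A$ has $S(Q')\le K^2S(Q)$. Moreover, either some child misses $A$, or (A3) gives $S(Q')\le K^2e^{-cK}S(Q)$ for all central children. Hence, for $0<\beta\le1$,

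$$
\sum_{Q'\cap A\ne\emptyset}|Q'|\,S(Q')^\beta\le\mu\,|Q|\,S(Q)^\beta,\qquad
\mu=K^{2\beta}\max\Bigl\{1-K^{-2},\ \frac{15+e^{-cK\beta}}{16}\Bigr\}.
$$

Since $cK>32\ln K$, we can fix $\beta$ so small that $\mu<1$. Write $\mu=K^{-\alpha}$. None of $K$, $\beta$ and $\alpha$ depends on $\theta$. We finally choose $\theta\le\min(\frac12,\frac\alpha2)$ satisfying (A5).

First let $h=\ell_{Q_0}K^{-i}$ for an integer $i\ge0$. In the following sums, $Q$ ranges over the dyadic subsquares of $Q_0$ of side $h$ that meet $A$. We use (A2), then $S\le CS^\beta$, and then the last inequality $i$ times:

$$
\sum_Q\nu(Q)\le Ch^{-\theta}\sum_Q|Q|\,S(Q)^\beta\le Ch^{-\theta}\ell_{Q_0}^2\Bigl(\frac h{\ell_{Q_0}}\Bigr)^\alpha\le C\ell_{Q_0}^{2-\theta}\Bigl(\frac h{\ell_{Q_0}}\Bigr)^\theta .
$$

For any other dyadic $h$, round $h$ up to the next value of this form. This only enlarges the sum and changes the constant. Restoring the factor $\ell_B^\theta$ gives (iii). ∎

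## References

[1] T. A. Witten and L. M. Sander, Phys. Rev. Lett. **47**, 1400 (1981).

[2] H. Kesten, J. Phys. A **20**, L29 (1987); Stochastic Process. Appl. **25**, 165 (1987).

[3] D. M. Eberz-Wagner, *Discrete growth models*, Ph.D. thesis, University of Washington (1999).

[4] A. Dembo and M. Junge, *Diffusion-limited aggregation: Boundary, vacancies and shape exclusion*, arXiv:2610.37625.

[5] E. Sava-Huss, *From fractals in external DLA to internal DLA on fractals*, arXiv:1902.03800.

[6] R. M. Bradley and P. N. Strenski, Phys. Rev. B **31**, 4319 (1985).

[7] D. Aldous and P. Shields, Probab. Theory Relat. Fields **79**, 509 (1988).

[8] M. B. Hastings and T. C. Halsey, *High-dimensional diffusive growth*, arXiv:cond-mat/0010400.

[9] S. Janson and D. Thacker, *Continuous time digital search tree and a border aggregation model*, arXiv:2004.13957.

[10] S. N. Majumdar, *Traveling front solutions to directed diffusion limited aggregation, digital search trees and the Lempel-Ziv data compression algorithm*, arXiv:cond-mat/0305097.

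[11] I. Benjamini and A. Yadin, Commun. Math. Phys. **279**, 187 (2008).

[12] B. B. Mandelbrot, J. Fluid Mech. **62**, 331 (1974).

[13] P. Meakin, Phys. Rev. A **36**, 2833 (1987).

[14] S. Richardson, J. Fluid Mech. **56**, 609 (1972).

[15] C. M. Elliott and V. Janovský, Proc. Roy. Soc. Edinburgh A **88**, 93 (1981).

[16] D. Jerison, L. Levine and S. Sheffield, J. Amer. Math. Soc. **25**, 271 (2012).

[17] J. Bourgain, Invent. Math. **87**, 477 (1987).

[18] J. Ding and S. Goswami, Commun. Pure Appl. Math. **72**, 2331 (2019).

[19] F. Spitzer, *Principles of Random Walk*, 2nd ed. (Springer, New York, 1976).

[20] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010).
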